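# One Policy, Not Two: A Short Proof of the Target Domain Regret Bound for Zero-Shot Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained under one dynamics model can lose reward when deployed under another. For policies conditioned on an encoding of their recent history, Xu et al. (2026) bound this loss by a quantity that increases with the encoder's consistency radius $\delta_e$ and Lipschitz constant $L_E$. Their proof treats the source and target controllers as two policies and follows their divergence through a recurrence. We give a shorter proof by treating them as one history-dependent policy and coupling its two rollouts. Two elementary lemmas give a bound that is always finite, is never larger than the original, and involves neither $L_E$ nor the window length. The original theorem and its closed-form bound follow with their exact constants, for rewards of either sign.

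## 1. Introduction

A common way to cope with changing dynamics is to encode the last $H$ state-action pairs as a latent vector and feed it to the policy. The resulting controller can be moved from a source domain to a target domain without retraining. Its regret is the reward it then loses relative to an optimal target policy.

Theorem 1 of Xu et al. (2026) bounds this regret monotonically in two properties of the encoder. Its proof follows a feedback loop: different windows produce different latents, hence different actions, hence different windows. It uses a simulation lemma, a performance difference lemma, two telescoping divergence lemmas, an order-$H$ recurrence estimated through its characteristic root, and inductions on derivatives.

This loop need not be analyzed. The encoder and the policy together are a single rule for choosing an action from the past, and both domains use the same rule. Two rollouts can therefore be kept identical until the dynamics separate them. To control what happens afterwards, we compare both latents with one latent value that occurs in both domains.

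This gives Theorem 1 below. The bounds of Xu et al. equal that bound plus nonnegative terms, so their theorem follows (Theorem 2). Appendix A contains the complete proofs and uses no lemma from earlier work.

## 2. Related Work

**Latent-Conditioned Adaptation.** Rapid Motor Adaptation (Kumar et al., 2021) is a standard example of a controller that infers a latent context from its history. The theorem studied here, its hypotheses and its three-term decomposition are due to Xu et al. (2026), and we know of no proof other than theirs. We also borrow the idea of a "bridge sample" shared by two latent clusters. They use it under an overlap assumption in their Theorem 2, on contrastive learning. Here the coupling supplies the overlap.

**Simulation Lemmas.** The comparison of one policy in two nearby models goes back to Kearns and Singh (2002). Versions for history-dependent policies appear in Rimon et al. (2022) and Ni et al. (2026). Lobel and Parr (2024) obtain the sharp version from the geometric decay of overlap, and credit a related estimate to Jiang et al. (2016). Our Lemma A.1 is that estimate for whole histories, proved by the classical maximal coupling (Lindvall, 1992), and we claim no novelty for it. Applying it twice does not recover the constants of Xu et al. for signed rewards (Remark 1). What we add is Lemma A.2 and the averaging step (A.3), which do.

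## 3. Preliminaries

The source and target Markov decision processes $\mathcal M_S,\mathcal M_T$ have transition kernels $p_S,p_T$. They share their state and action spaces, a discount $\gamma\in[0,1)$, and a reward with $|R|\le R_{\max}$, where $R_{\max}>0$. Spaces are countable or standard Borel, and all maps are measurable. Total variation takes values in $[0,1]$, so that

$$
\Big|\int u\,dP-\int u\,dP'\Big|\le 2\sup|u|\;D_{TV}(P,P').\tag{1}
$$

The window at time $t$ is $w_t=(s_i,a_i)_{i=t-H}^{t-1}$, and its latent is $z_t=E(w_t)$. Both domains start from the same state $s_0$, and the initial padding $w_0$ has the same law in both. Write $h_t=(w_0,s_0,a_0,\dots,s_t,a_t)$ for the history.

A policy $\sigma$ may choose $a_t$ using everything observed so far. For $X\in\{S,T\}$, set

$$
V_X^\sigma(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E_X^\sigma R(s_t,a_t),\qquad V_X^*=\sup_\sigma V_X^\sigma .
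$$

The adaptive policy $\pi$ draws $a_t\sim\pi(\cdot\mid s_t,E(w_t))$. Xu et al. write $V_S^{\pi_S}$ and $V_T^{\pi_T}$ for our $V_S^\pi$ and $V_T^\pi$. Let $d_{X,t}$ and $\rho_{X,t}$ be the laws of $s_t$ and $w_t$ under $\pi$ in $\mathcal M_X$, and let $\mu_{X,t}=\mathbb E_X^\pi z_t$ be the latent centroid. The norm $\|\cdot\|_\infty$ is the supremum over initial states, and the hypotheses below are understood for each such state.

**Definition 1.** The domains are *$\epsilon_p$-close* if $D_{TV}(p_S(\cdot\mid s,a),p_T(\cdot\mid s,a))\le\epsilon_p$ for all $s,a$.

**Definition 2.** The policy is *$L_\pi$-smooth* if $D_{TV}(\pi(\cdot\mid s,z),\pi(\cdot\mid s,z'))\le L_\pi\|z-z'\|_2$ for all $s,z,z'$.

**Definition 3.** The encoder is *$\delta_e$-consistent* in $\mathcal M_X$ if, under $\pi$, we have $\|z_t-\mu_{X,t}\|_2\le\delta_e$ almost surely for every $t$.

**Definition 4.** The encoder is *$L_E$-smooth* if, at each time, the centroids of any two policy-dynamics pairs differ in norm by at most $L_E$ times the total variation distance between their window laws.

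## 4. Methods

### 4.1 Regret Under Dynamics Shift

We keep the two assumptions of Xu et al.

**Assumption 1.** For some $C_d<1$, we have $D_{TV}(d_{S,t},d_{T,t})\le C_d$ for all $t$.

**Assumption 2.** The source training error satisfies $\|V_S^*-V_S^\pi\|_\infty\le\delta_{train}$.

**Theorem 1 (Regret Bound Without $L_E$).** *Suppose that the domains are $\epsilon_p$-close, the policy is $L_\pi$-smooth, the encoder is $\delta_e$-consistent in both domains, and Assumptions 1 and 2 hold. Then*

$$
\|V_T^*-V_T^\pi\|_\infty\le\frac{2\gamma R_{\max}}{(1-\gamma)^2}\,\epsilon_p+\delta_{train}+\frac{2R_{\max}}{1-\gamma}\,(C_d+L_\pi\delta_e).\tag{2}
$$

The proof is in Appendix A.4. It starts from the following identity, valid for any competing policy $\sigma$:

$$
V_T^\sigma-V_T^\pi=\underbrace{V_T^\sigma-V_S^\sigma}_{\text{(I) Competitor Transfer}}+\underbrace{V_S^\sigma-V_S^\pi}_{\text{(II) Source Gap}}+\underbrace{V_S^\pi-V_T^\pi}_{\text{(III) Policy Transfer}}.\tag{3}
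$$

Term (II) is at most $\delta_{train}$. Terms (I) and (III) each concern one policy run in two domains, so the same coupling bounds both. Freezing the latent gives a second bound on (III), and a weighted average of its two bounds yields (2).

**Remark 1.** If rewards lie in $[0,R_{\max}]$, the coupling alone suffices. Lemma A.1 applied to $R-R_{\max}/2$ bounds each of (I) and (III) by $R_{\max}\sum_t\gamma^t t\epsilon_p$, which gives (2) without its last term. For signed rewards that argument doubles the leading term. The second bound on (III) removes this factor of two.

### 4.2 Recovering the Monotone Bound

Put $\alpha=L_\pi L_E$ and $\beta=C_d+H(2L_\pi\delta_e+\epsilon_p)$; these are $a$ and $b$ in Xu et al. For a sequence $g$, define

$$
U[g]=\frac{2\gamma R_{\max}}{(1-\gamma)^2}\,\epsilon_p+\delta_{train}+2R_{\max}\Big(\frac{C_d+2L_\pi\delta_e}{1-\gamma}+\sum_{t\ge0}\gamma^t\alpha\,g(t)\Big).\tag{4}
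$$

Their Appendix A.5 gives two bounds of this form. The one they prove monotone is $U[f]$, where

$$
f(t)=0\quad(t\le0),\qquad f(t)=\beta+\alpha\sum_{k=t-H}^{t-1}f(k)\quad(t\ge1).\tag{5}
$$

The other is their closed form, Eq. (A.47). For $\alpha>0$ and $\alpha H\ne1$, it is $U[g_0]$, where

$$
g_0(t)=B+Mr^t,\qquad B=\frac{\beta}{1-\alpha H},\qquad M=\max_{0\le k<H}\frac{D_{TV}(\rho_{S,k},\rho_{T,k})-B}{r^k},
$$

and $r$ is the positive solution of $r^H=\alpha(1+r+\dots+r^{H-1})$. When $\alpha=0$, the series in (4) is absent from both bounds.

**Theorem 2 (Target Domain Regret Bound; Xu et al., 2026, Theorem 1).** *Assume the hypotheses of Theorem 1, and let the encoder be $L_E$-smooth. Then $\|V_T^*-V_T^\pi\|_\infty$ is at most $U[f]$, and at most $U[g_0]$ whenever $g_0$ is defined. With the other constants fixed, $U[f]$ is nondecreasing in $\delta_e$ and in $L_E$. It is strictly increasing in each where it is finite and $\gamma,L_\pi,\beta>0$.*

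The proof is in Appendix A.5.

**Remark 2.** By (5), the sum $\Phi=\sum_t\gamma^tf(t)$ satisfies $\Phi=\beta\gamma/(1-\gamma)+\alpha(\gamma+\dots+\gamma^H)\Phi$. Hence $U[f]=\infty$ once $\beta>0$ and $\alpha(\gamma+\dots+\gamma^H)\ge1$. The bound (2) remains finite in this regime.

## 5. Conclusion

Viewing a latent-conditioned controller as one history-dependent policy reduces its regret analysis to a coupling and one use of policy smoothness. No divergence between windows has to be propagated, and the explicit $L_E$ term in the original bound is unnecessary. Encoder regularization may still help in practice, since it can change $\delta_e$, $C_d$ and $\delta_{train}$.

## A. Proofs of Lemmas and Theorems

### A.1 Notation

Assume the hypotheses of Theorem 1 and fix $s_0$. We may take $\epsilon_p\le1$, since total variation is at most $1$ and the bound (2) is nondecreasing in $\epsilon_p$. Write

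$$
\eta=L_\pi\delta_e,\qquad q_t=1-(1-\epsilon_p)^t,\qquad D_t(\sigma)=\frac{\big|\mathbb E_S^\sigma R(s_t,a_t)-\mathbb E_T^\sigma R(s_t,a_t)\big|}{2R_{\max}},
$$

with $q_0=0$.

### A.2 Coupling Lemma

**Lemma A.1.** *The source and target rollouts of any policy $\sigma$ can be coupled so that $\Pr(h_t^S\ne h_t^T)\le q_t$ for all $t$. Consequently, if $G$ is a function of $h_t$ with $|G|\le m$ almost surely in both domains, then*

$$
|\mathbb E_S^\sigma G-\mathbb E_T^\sigma G|\le 2mq_t.\tag{A.1}
$$

*In particular, $D_t(\sigma)\le q_t$.*

*Proof.* Start both rollouts from the same $(w_0,s_0)$. While their pasts agree, $\sigma$ prescribes the same action law, so give them the same action. The minimum of the two next-state laws then has mass $\lambda\ge1-\epsilon_p$. With probability $\lambda$, draw one next state for both from this minimum, normalized. Otherwise draw each next state from its own normalized remainder. After the first disagreement, run the rollouts independently.

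Each rollout has the correct law, and they agree through $t$ transitions with probability at least $(1-\epsilon_p)^t$. The difference $G(h_t^S)-G(h_t^T)$ vanishes on that event and has absolute value at most $2m$ otherwise. ∎

### A.3 Frozen Latent Lemma

**Lemma A.2.** *If $\epsilon_p<1$ or $t=1$, then $D_t(\pi)\le C_d+4\eta q_t$.*

*Proof.* In the coupling above, $w_t^S=w_t^T$ with positive probability. If $\epsilon_p<1$, this holds because $q_t<1$. If $t=1$, it holds because $w_1$ is determined by the common $h_0$.

By consistency, some latent value $c$ taken on this event lies within $\delta_e$ of both $\mu_{S,t}$ and $\mu_{T,t}$. Fix such a $c$. Then $\|z_t-c\|_2\le2\delta_e$ almost surely in both domains.

Let $\varphi(s,z)=\int R(s,a)\,\pi(da\mid s,z)$ and $G=\varphi(s_t,z_t)-\varphi(s_t,c)$. In either domain,

$$
\mathbb E_X^\pi R(s_t,a_t)=\mathbb E_X^\pi\varphi(s_t,c)+\mathbb E_X^\pi G.
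$$

The function $\varphi(\cdot,c)$ depends only on the state. By (1) and Assumption 1, its two expectations differ by at most $2R_{\max}C_d$.

By (1) and policy smoothness, $|G|\le2R_{\max}L_\pi\cdot2\delta_e=4R_{\max}\eta$ almost surely in both domains. By (A.1), its two expectations differ by at most $8R_{\max}\eta q_t$. Add the two bounds and divide by $2R_{\max}$. ∎

### A.4 Proof of Theorem 1

By (3) and Assumption 2,

$$
V_T^\sigma-V_T^\pi\le\delta_{train}+\frac{2R_{\max}}{1-\gamma}\,W,\qquad W:=(1-\gamma)\sum_{t\ge0}\gamma^t\big(D_t(\sigma)+D_t(\pi)\big).
$$

We show that, for every $\sigma$,

$$
W\le\frac{\gamma\epsilon_p}{1-\gamma}+C_d+\eta.\tag{A.2}
$$

Since $V_T^*\ge V_T^\pi$, taking suprema over $\sigma$ and $s_0$ then gives (2).

Suppose $\epsilon_p<1$, and let

$$
Q=(1-\gamma)\sum_{t\ge0}\gamma^tq_t=\frac{\gamma\epsilon_p}{1-\gamma+\gamma\epsilon_p}\in[0,1).
$$

The two lemmas give $W\le Q+\min\{Q,\;C_d+4\eta Q\}$. Bound the minimum by the average with weights $Q$ and $1-Q$, and use $4Q(1-Q)\le1$:

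$$
W\le Q+Q^2+(1-Q)(C_d+4\eta Q)\le\frac{Q}{1-Q}+C_d+\eta.\tag{A.3}
$$

This is (A.2), because $Q/(1-Q)=\gamma\epsilon_p/(1-\gamma)$.

If $\epsilon_p=1$, the two lemmas bound $D_t(\sigma)+D_t(\pi)$ by $0$ at $t=0$, by $1+C_d+4\eta$ at $t=1$, and by $2\le t$ at $t\ge2$. Hence

$$
W\le(1-\gamma)\sum_{t\ge0}t\gamma^t+\gamma(1-\gamma)(C_d+4\eta)\le\frac{\gamma}{1-\gamma}+C_d+\eta,
$$

which is again (A.2). ∎

### A.5 Proof of Theorem 2

Comparing (2) with (4) shows that $U[g]$ bounds the regret for every nonnegative sequence $g$.

By (5), each $f(t)$ is a polynomial in $\alpha,\beta$ with nonnegative coefficients. So $f\ge0$, and every term of $U[f]$ is nondecreasing in $\delta_e$ and $L_E$. Strict increase comes from the terms $2L_\pi\delta_e/(1-\gamma)$ and $\gamma\alpha f(1)=\gamma L_\pi L_E\beta$.

For the closed form, taking $k=0$ gives $M\ge-B$. The equation for $r$ gives $1-\alpha H=\alpha\sum_{j=1}^H(r^{-j}-1)$, which has the sign of $1-r$. Therefore

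$$
g_0(t)\ge\beta\,\frac{1-r^t}{1-\alpha H}\ge0,
$$

and $U[g_0]$ also bounds the regret. ∎
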